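# Distributed Least Squares with Unknown Design: Each Newton Step Needs Two Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely $\ell$ rounds of communication can reproduce the centralized least squares estimator when the input covariance is unknown. There are $m$ machines and $N$ Gaussian samples in dimension $d$, and the messages are arbitrary strings of total length $o(d^2)$. When the local sample size is a sufficiently large multiple of $d$, the minimax squared error has order $v^{\lceil \ell/2\rceil}$, where $v=(m-1)d^2/N^2$. For odd $\ell$, the constant tends to one as the local sample size outgrows the dimension. A rescaled form of the Newton–Raphson strategy of Lin, Wang and Zhou attains these bounds. Thus every second round gains only a constant factor, and with many machines an unknown covariance nearly doubles the number of rounds. We also find how accurately the covariance must be known to avoid this loss.

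**Keywords:** learning theory, distributed learning, least squares, Newton–Raphson iteration, communication lower bounds

## 1. Introduction

Hospitals, banks and other data holders often want the model that their pooled data would produce, without pooling the data. They can afford to exchange vectors, but not data matrices or Hessians. Each exchange also forces all parties to wait, so the number of rounds is a main cost.

A distributed method must choose what to compute locally, what to send, and how to combine the messages. The simplest choice is to average the local estimators. For kernel ridge regression, Lin, Wang and Zhou (2020) improve this average by Newton–Raphson steps. One round collects the global gradient, and a second round averages its images under the local inverse Hessians. The method needs no knowledge of the input distribution, and its error is a product of differences between local and global operators. They use it to allow more machines at the optimal learning rate.

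We use this idea for a different question: *what is the best accuracy that any protocol can reach in $\ell$ rounds, when the data are i.i.d. and their covariance is unknown?* Arjevani and Shamir (2015) asked for multi-round lower bounds free of structural assumptions on the algorithm. They also noted that their own bounds do not cover randomly partitioned data. An unknown covariance adds a further difficulty. It has order $d^2$ parameters, and every machine can estimate it well, but none can afford to announce it.

Our study has three aims. The first is to find the exact error of the Newton–Raphson strategy after a scalar rescaling and a momentum term are added. The second is to show that no protocol does better, even with unlimited computation. In particular, the two rounds spent on each step cannot be merged. The third is to quantify the value of prior knowledge of the covariance. Both the algorithm and the lower bound rest on one feature of the Newton–Raphson error: the fluctuations of each machine enter it in pairs.

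Section 2 describes the strategy, and Section 3 states the results. Section 4 compares them with earlier work. Section 5 develops the error decompositions, and Section 6 proves the main results. Technical lemmas and a finite-precision realization appear in the appendices.

## 2. Least Squares with Communications

### 2.1 Limitations of averaging and gradient steps

There are $m\ge2$ local machines. Machine $j$ holds $D_j=(X_j,y_j)\in\mathbb R^{n\times d}\times\mathbb R^n$. Let $D=(X,y)$ be the pooled data and $N=mn$. Write $\beta_j$ and $\beta_D$ for the local and pooled least squares estimators. The Hessians and gradients are

$$H_j=\tfrac1nX_j^TX_j,\qquad H=\tfrac1m\sum_jH_j,\qquad g_j(b)=H_j(b-\beta_j),\qquad g(b)=\tfrac1m\sum_jg_j(b)=H(b-\beta_D).$$

Throughout, we put

$$\eta=\sqrt{d/n},\qquad \tau=\frac{n}{n-d-1},\qquad v=\frac{(m-1)d^2}{N^2},\qquad\text{so that}\quad \frac{\eta^4}{2m}\le v\le\frac{\eta^4}{m}. \tag{1}$$

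For Gaussian data with unit noise, the average $\bar\beta^1=\frac1m\sum_j\beta_j$ has squared distance of order $v$ from $\beta_D$. If the input covariance $\Sigma$ is known, each further round can perform the step $b\mapsto b-\Sigma^{-1}g(b)$ and gain a factor of order $d/N$. If $\Sigma$ is unknown, a plain gradient step gains only a constant factor.

### 2.2 Motivations from matrix representations

The step of Lin, Wang and Zhou is $b\mapsto b-\frac1m\sum_jH_j^{-1}g(b)$. It multiplies the error $b-\beta_D$ by $I-T$, where

$$T=\frac1m\sum_jH_j^{-1}H,\qquad T-I=H^{-1}\cdot\frac1m\sum_j(H_j-H)H_j^{-1}(H_j-H). \tag{2}$$

The second identity follows by expanding the product. Each summand contains the fluctuation of one machine twice, so $T-I$ has size $\eta^2$.

Most of this is a multiple of the identity. Lemma 6 shows that $T-\tau I$ has the smaller size $\sqrt v$. We therefore replace the powers of $I-T$ by the polynomials

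$$q_0=0,\qquad q_1=1,\qquad q_{k+1}(x)=(\tau-x)q_k(x)-v\,q_{k-1}(x),\qquad \gamma_k=q_k(0). \tag{3}$$

Since $\tau\ge1+v$, induction gives $\gamma_{k+1}\ge\gamma_k\ge1$ for $k\ge1$.

### 2.3 The rescaled Newton–Raphson strategy

The first round produces $\bar\beta^1$. For $k=1,2,\dots$, repeat the following steps.

*Step 1.* Machine $j$ evaluates $g_j(\bar\beta^k)$ and sends it.

*Step 2.* The global machine averages these vectors and broadcasts $g(\bar\beta^k)$.

*Step 3.* Machine $j$ sends $H_j^{-1}g(\bar\beta^k)$.

*Step 4.* The global machine broadcasts $\bar\beta^{k+1}$, defined by

$$\gamma_{k+1}\bar\beta^{k+1}=\gamma_k\Big(\tau\bar\beta^k-\frac1m\sum_jH_j^{-1}g(\bar\beta^k)\Big)-v\gamma_{k-1}\bar\beta^{k-1}. \tag{4}$$

The last term is absent for $k=1$. Computing $\bar\beta^k$ takes $2k-1$ rounds, and the coefficients depend only on $m,n,d$.

## 3. Main Results

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|b\|_\Sigma^2=b^T\Sigma b$, and $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$.

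**Assumption 1.** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma\succ0$. The outputs are $y=X\beta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_N)$ is independent of $X$.

### 3.1 Error of the Newton–Raphson strategy

**Theorem 1.** *For every $k\ge1$ there is a constant $C_0$, depending only on $k$, with the following property. Under Assumption 1, if $n\ge C_0d$, then for all $m$, $\beta$ and $\Sigma$,*

$$E\|\bar\beta^k-\beta_D\|_\Sigma^2\le C_0\,v^k.$$

*The left side does not depend on $(\beta,\Sigma)$. If $m$ and $k$ are fixed, $d\to\infty$ and $n/d\to\infty$, it equals $(1+o(1))\,v^k$.*

In the same limit, the iteration without rescaling and momentum has error at least $(1-o(1))(m-1)^{k-1}v^k$; see Section 6.1.

### 3.2 Optimal rates over all protocols

An *$(\ell,B)$-protocol* has $\ell$ rounds. In each round, all local machines post a message simultaneously. A message is any measurable function of the sender's data, the messages of earlier rounds, and random numbers independent of the data. The message lengths are fixed and add up to at most $B$ bits. The global machine holds no data. It computes the output $\hat\beta$ from the messages and the random numbers.

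Fix a radius $R\in[1,N^{\ell+1}]$. For $0\le\delta\le\frac12$, define

$$\Theta_\delta=\{(\beta,\Sigma):\|\beta\|\le R,\ \|\Sigma-I\|\le\delta\},\qquad \mathcal M_\ell(\delta)=\inf_{\hat\beta}\ \sup_{\Theta_\delta}\ E\|\hat\beta-\beta_D\|_\Sigma^2,$$

where the infimum is over all $(\ell,B)$-protocols. The parameter $\delta$ measures how well the covariance is known in advance.

**Theorem 2.** *Write $\ell=2k-1+s$ with $k\ge1$ and $s\in\{0,1\}$. There are constants $C_1,C_2$, depending only on $\ell$, with the following property. Under Assumption 1, suppose that $n\ge C_1d$, $\sqrt{d/N}\le\delta\le\frac12$ and*

$$C_1\,md\log N\ \le\ B\ \le\ \frac{d^2}{C_1\,m^{4(\ell+1)}}\Big(\frac dn\Big)^{2s}. \tag{5}$$

*Then*

$$C_2^{-1}\rho\le\mathcal M_\ell(\delta)\le C_2\,\rho,\qquad\text{where}\quad \rho=v\,\min\{v,\delta^4\}^{k-1}\,\delta^{2s}. \tag{6}$$

After the initial average, two rounds can buy one Newton–Raphson step, with gain $v$, or two gradient steps, with gain $\delta^4$. Theorem 2 says that nothing better is available.

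The two options are comparable when $\delta^2\asymp d/\sqrt{nN}$. This is the accuracy of a covariance estimate built from $\sqrt{nN}$ inputs, the geometric mean of the local and total sample sizes. Taking $\delta=\frac12$, and then using $\mathcal M_\ell(0)\le\mathcal M_\ell(\sqrt{d/N})$, gives the following comparison.

**Corollary 3.** *Fix $\ell$, $m$ and $\alpha>C_1$. Let $d\to\infty$ with $n/d\to\alpha$, $B/(d\log d)\to\infty$ and $B=o(d^2)$. For large $d$, with constants depending only on $\ell$,*

$$\mathcal M_\ell(\tfrac12)\asymp(\alpha^2m)^{-\lceil\ell/2\rceil},\qquad\text{whereas}\qquad \mathcal M_\ell(0)\lesssim\alpha^{-\ell-1}m^{-\ell}.$$

For fixed $\alpha$ and large $m$, an error of order $m^{-k}$ is therefore reached in $k$ rounds if the covariance is known. If it is unknown, $2k-1$ rounds are necessary and sufficient, although its condition number is at most 3.

### 3.3 Optimal constants

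For odd $\ell$, the lower bound matches Theorem 1 including the constant.

**Theorem 4.** *Fix $m$ and $k$, and let Assumption 1 hold. Let $d\to\infty$ with $0<\delta\le\frac12$, $\delta^2n/d\to\infty$, $B/(d\log N)\to\infty$ and $B=o(d^2)$. Then*

$$\mathcal M_{2k-1}(\delta)=(1+o(1))\left(\frac{(m-1)d^2}{N^2}\right)^k .$$

Thus messages of almost $d^2$ bits do no better than one vector per machine and round.

The pooled estimator has prediction risk $E\|\beta_D-\beta\|_\Sigma^2=d/(N-d-1)$. When $R$ is large enough to make shrinkage useless, our bounds also describe the excess over this risk.

**Corollary 5.** *If $R=N^{\ell+1}$, then Theorems 2 and 4 remain true with $\mathcal M_\ell(\delta)$ replaced by*

$$\inf_{\hat\beta}\ \sup_{\Theta_\delta}\ E\|\hat\beta-\beta\|_\Sigma^2-\frac d{N-d-1}.$$

## 4. Related Work and Discussions

The exact risk of one-shot averaging was studied by Rosenblatt and Nadler (2016) and Dobriban and Sheng (2020, 2021). Iterations preconditioned by local Hessians appear in Shamir et al. (2014), Zhang and Xiao (2015), Wang et al. (2018) and Fan et al. (2023). Lin, Wang and Zhou (2020) developed such an iteration for kernels, and our Proposition 7 follows their error decomposition.

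The other ingredients of (4) also have precedents. That averaged inverse Hessians are accurate to second order was used by Shamir et al. (2014) and Fan et al. (2023). Their bias was corrected by Dereziński and Mahoney (2019). Momentum derived from orthogonal polynomials is used by Pedregosa and Scieur (2020) and Lacotte and Pilanci (2020). These works concern particular algorithms or classes of algorithms. They do not determine the optimum over all protocols.

Earlier lower bounds are of two kinds. The first kind counts bits. Statistical bounds (Duchi et al., 2014; Braverman et al., 2016) and bounds for well-conditioned optimization (Alistarh and Korhonen, 2021; Ghadiri et al., 2024) constrain budgets of about $md$ bits, up to logarithms. Such a budget is already exceeded in the range (5).

The second kind counts rounds or iterations, but restricts the algorithm. Arjevani and Shamir (2015) and Lee et al. (2017) impose span conditions on specially built objectives. The former also give an unrestricted bound for one round on worst-case data. Celentano et al. (2020) obtain exact errors for first-order methods under an isotropic Gaussian design. Theorems 2 and 4 allow arbitrary messages, use i.i.d. Gaussian data, and treat the covariance as unknown. The last feature produces the exponent $\lceil\ell/2\rceil$. By Corollary 3, no argument with a fixed covariance can give that exponent.

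The proof borrows several tools. Lemma 9 is a vector form of pointer chasing (Nisan and Wigderson, 1993) and uses color coding (Alon et al., 1995). Self-avoiding path sums are standard in high-dimensional estimation (Hopkins and Steurer, 2017). Integration by parts against a prior underlies the van Trees inequality (Gill and Levit, 1995). The new step is the test vector of Section 5.5. It is unpredictable from the messages, and conditioning on the data reduces it to the paired form (2).

Our results have limits. The design is Gaussian, and the constants depend on $\ell$. Condition (5) allows $m$ to grow only as a small power of $d$. We have not determined the leading constant for even $\ell$ or for bounded $n/d$.

## 5. Matrix Similarities and Error Decomposition

From now on, $L=\ell+1$. The letter $C$ denotes constants that depend only on $\ell$ and on the order of any moment being taken. We always assume $n\ge Cd$.

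We use Gaussian and spherical concentration (Vershynin, 2018) and two facts about a standard Gaussian $a\times b$ matrix with $a\ge b$.

- Its singular values lie in $\sqrt a\pm(\sqrt b+u)$ with probability at least $1-2e^{-u^2/2}$. The upper bound persists if some entries are set to zero, by Jensen's inequality and concentration.
- If $a\ge b+4$ and $u\ge1$, the norm of its pseudoinverse exceeds $eu\sqrt a/(a-b+1)$ with probability at most $u^{-(a-b+1)}$ (Halko et al., 2011, Proposition 10.4).

The lemmas of this section are proved in Appendix A.

### 5.1 Similarities of Hessians

**Lemma 6.** *If $\Sigma=I$, then for every fixed $p$,*

$$\|H_j-I\|_p\le C\eta,\qquad\|H-I\|_p\le C\sqrt{d/N},\qquad\|H_j^{-1}\|_p+\|H^{-1}\|_p\le C,$$

$$\|T-I\|_p\le C\eta^2,\qquad\|T-\tau I\|_p\le C\sqrt v.$$

### 5.2 Error decomposition for the strategy

**Proposition 7.** *We have $\bar\beta^k-\beta_D=\gamma_k^{-1}q_k(T)(\bar\beta^1-\beta_D)$. Given $X$, the vector $\bar\beta^1-\beta_D$ is centered, is uncorrelated with $\beta_D$, and has covariance $(T-I)H^{-1}/N$.*

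**Proof.** Since $\gamma_{k+1}=\tau\gamma_k-v\gamma_{k-1}$, equation (4) shows that the vectors $\gamma_k(\bar\beta^k-\beta_D)$ obey recursion (3) with $x=T$.

Given $X$, the $\beta_j$ are independent, with mean $\beta$ and covariance $H_j^{-1}/n$. Also $\beta_D=\frac1mH^{-1}\sum_jH_j\beta_j$. Hence $\mathrm{Cov}(\bar\beta^1)=TH^{-1}/N$ and $\mathrm{Cov}(\bar\beta^1,\beta_D)=\mathrm{Cov}(\beta_D)=H^{-1}/N$. ∎

### 5.3 A prior and its path sums

Let $\sqrt{d/N}\le\delta\le\frac12$, and write $\star$ for the index $d+1$. Put

$$\nu_1=\dots=\nu_d=\nu=100d/\delta^2,\qquad \nu_\star=2d/R^2 .$$

Let $A$ be a lower triangular matrix of size $d+1$ with unit diagonal. Its entries $A_{ab}$, $a>b$, are independent $\mathcal N(0,1/\nu_a)$ variables. Denote its leading $d\times d$ block by $A_0$ and its last row by $(-\beta^T,1)$. Set $\Sigma=(A_0^TA_0)^{-1}$. This defines a prior on $(\beta,\Sigma)$, and expectations in the lower bound include it.

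Under Assumption 1, the matrices $Z_j=[X_j,y_j]A^T$ are independent standard Gaussian matrices, independent of $A$. Define

$$G^j=Z_j^TZ_j\quad(1\le j\le m),\qquad G^+=\sum_{j=1}^mG^j,\qquad G^0_{ab}=\nu_{\max(a,b)}(AA^T)_{ab}\quad(a\ne b).$$

A *path of length $p\le L$* is a sequence $i=(i_{-1},i_0,\dots,i_{p-1})$ with $i_{-1}=\star$ and distinct $i_0,\dots,i_{p-1}\in[d]$. Its edges occupy the *positions* $t=0,\dots,p-1$. Let $J$ be a set of positions, $c$ a real array on $[m]^J$, and $\phi$ a function from paths to $[0,1]$. With $e_a$ the coordinate vectors of $\mathbb R^d$, put

$$W(J,c,\phi)=\sum_i\phi(i)\Big(\sum_{j\in[m]^J}c(j)\prod_{t\in J}G^{j_t}_{i_{t-1}i_t}\Big)\Big(\prod_{t\notin J}G^0_{i_{t-1}i_t}\Big)e_{i_{p-1}} .$$

For $p=L$, abbreviate $w(c)=(dn)^{-L/2}W(\{0,\dots,\ell\},c,1)$. This vector depends only on $Z_1,\dots,Z_m$. Let $|c|$ be the Euclidean norm of the array $c$, and set

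$$\lambda_0=\eta,\qquad\lambda_t=\lambda=\sqrt{\nu/n}=10\eta/\delta\quad(t\ge1).$$

**Lemma 8.** *We have $\|W(J,c,\phi)\|_2\le C(dn)^{p/2}\,|c|\prod_{t\notin J}\lambda_t$. If $m$ and $c$ are fixed and $\eta\to0$, then $\|w(c)\|_2\le|c|+o(1)$.*

The next lemma says that $\ell$ rounds cannot follow a chain that changes machines $\ell$ times.

**Lemma 9.** *Let $\Pi$ be the transcript of a deterministic $(\ell,B)$-protocol in which machine $j$ holds $Z_j$, with $B\ge d\log d$. Let $c$ be the indicator of one word $(j_0,\dots,j_\ell)$ with $j_t\ne j_{t-1}$ for all $t\ge1$. Then*

$$\|E[w(c)\mid\Pi]\|_2\le C(B/d^2)^{1/4}.$$

### 5.4 Decomposition given the data

For a partition $\mathcal P$ of a set of positions, let $c_{\mathcal P}(j)$ be the indicator that $j$ is constant on every block. A singleton block then carries the pooled matrix $G^+$. The following proposition shows that conditioning on the data shrinks such factors.

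**Proposition 10.** *Let $\mathcal P$ be a partition of $\{0,\dots,\ell\}$. Put $\theta_t=m^{1/4}$ if $t$ lies in a block of size at least two, and $\theta_t=\lambda_t$ otherwise. Then*

$$\|E[w(c_{\mathcal P})\mid D]\|_2\le C\prod_t\theta_t.$$

**Proof.** Let $A_a$ be the $a$-th row of $A$. Since $\det A=1$, the posterior density of the free entries of $A$ is proportional to

$$\exp\Big\{-\frac12\sum_a\big(\nu_a\|A_a\|^2+G^+_{aa}\big)\Big\}.$$

For $a>b$, let $\partial_{ab}$ differentiate row $A_a$ in the direction $A_b$, with $D$ fixed. This direction involves only free entries of row $a$ and does not depend on that row. Integration by parts gives, for every polynomial $\Phi$ in $A$,

$$E[G^+_{ab}\Phi\mid D]=E[\partial_{ab}\Phi\mid D]-E[G^0_{ab}\Phi\mid D]. \tag{7}$$

If $a\le d$ and $a'\notin\{a,b\}$, then $\partial_{ab}G^j_{aa'}=G^j_{ba'}$ for $j=0,\dots,m$. Entries without the index $a$ have derivative zero.

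We prove a more general bound. For all $p\le L$, $J$, $\phi$ and partitions $\mathcal P$ of $J$,

$$\|E[W(J,c_{\mathcal P},\phi)\mid D]\|_2\le C(dn)^{p/2}\prod_{t<p}\theta_t, \tag{8}$$

where $\theta_t=\lambda_t$ for $t\notin J$. We use induction on the number of singletons. If there are none, then $|c_{\mathcal P}|\le m^{|J|/4}$, and Lemma 8 gives (8).

Otherwise, pick a singleton $t$. For each path, let $a>b$ be the two ends of edge $t$, and apply (7) with $\Phi$ the product of the other factors. The terms containing $G^0_{ab}$ form a path sum with $t$ removed from $J$. The induction hypothesis bounds this sum.

The derivative term vanishes if $a$ is an end of the path. This is always the case for $t=0$, where $a=\star$. Otherwise $a$ occurs in exactly one other factor, and the derivative replaces it there by $b$. The result is the term of the path with vertex $a$ deleted. This path has the same endpoint, position $t$ has been removed, and the other factors keep their order.

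Each shorter path arises from at most $2d$ longer ones. The derivative terms therefore add up to $2d$ times a path sum of length $p-1$, with weights in $[0,1]$ and one singleton fewer. Since $2d\le\sqrt{dn}\,\lambda$, the induction hypothesis gives (8). ∎

### 5.5 A test vector for arbitrary protocols

Write $[\cdot]$ for the indicator of a statement, and set

$$\chi(a,b,a')=1+[a=a']-[a=b]-[b=a'].$$

With $\ell=2k-1+s$, define $w=w(c^*)$, where

$$c^*(j)=\begin{cases}(1-[j_0=j_1])\displaystyle\prod_{r=1}^{k-1}\chi(j_{2r-1},j_{2r},j_{2r+1}),&s=0,\\[2mm] \displaystyle\prod_{r=1}^{k}\chi(j_{2r-2},j_{2r-1},j_{2r}),&s=1.\end{cases}$$

The function $\chi$ takes values in $\{0,1,2\}$ and vanishes if $a=b$ or $b=a'$. Moreover, $\sum_{b,a'}\chi(a,b,a')=m(m-1)$. Hence

$$0\le c^*\le2^k,\qquad c^*(j)=0\ \text{ if some }j_t=j_{t-1},\qquad\sum_jc^*(j)=m^L(1-1/m)^k. \tag{9}$$

Let $F=G^+_{[d],[d]}/N-I$ and $\zeta=G^+_{[d],\star}/N$. Then $\beta_D=\beta+A_0^T(I+F)^{-1}\zeta$. Truncating the Neumann series gives

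$$f=\beta+A_0^T\sum_{t<\ell}(-F)^t\zeta,\qquad\beta_D-f=A_0^T(-F)^\ell(I+F)^{-1}\zeta. \tag{10}$$

The Gaussian matrix bounds give $\|F\|_p+\|\zeta\|_p\le C\sqrt{d/N}$ and $\|A_0\|_p+\|(I+F)^{-1}\|_p\le C$.

**Proposition 11.** *The vector $w$ has the following properties.*

*(a) $(-1)^\ell E\langle w,\beta_D-f\rangle\ge\eta^L\{(1-1/m)^k-C/d-C\eta\}$.*

*(b) $\|E[w\mid D]\|_2\le C\Gamma$, where $\Gamma=\sqrt m\,\max\{\lambda,m^{1/4}\}^{2k-2}\lambda^s$.*

*(c) If $s=0$, $m$ is fixed and $\lambda\to0$, then $\|E[w\mid D]\|_2\le(m-1)^{k/2}+o(1)$.*

**Proof.** (a) The matrix $A_0$ has mean $I$ and is independent of the $Z_j$. By (10), the left side equals

$$E\langle w,F^\ell\zeta\rangle-E\langle w,F^{\ell+1}(I+F)^{-1}\zeta\rangle.$$

Lemma 8 gives $\|w\|_2\le Cm^{L/2}$, so the second term is at most $C\eta^{L+1}$ in absolute value.

Expand the first term in the Gaussian entries. Each summand is a nonnegative multiple of a product of moments $E[z^a(z^2-1)^b]$ with $z\sim\mathcal N(0,1)$. These moments are nonnegative by Wick's formula. Keep only the summands in which $F^\ell\zeta$ uses the same path and the same sample rows as $w$. Each of them is the mean of a squared Gaussian monomial, which is at least one. By (9),

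$$E\langle w,F^\ell\zeta\rangle\ge(dn)^{-L/2}N^{-L}\cdot d(d-1)\cdots(d-\ell)\cdot n^L\sum_jc^*(j)\ge\eta^L\{(1-1/m)^k-C/d\}.$$

(b) Expanding the product writes $c^*$ as a signed sum of at most $4^k$ arrays $c_{\mathcal P}$. Each partition is generated by at most $k$ equalities. We apply Proposition 10 to each of them.

Put $\mu=\max\{\lambda,m^{1/4}\}$. Then every $\theta_t\le\mu$. Also $\mu\le10\sqrt m$, because $\delta^2\ge d/N$. If position 0 is a singleton, then $\theta_0\theta_1\le\mu\le10\sqrt m$. If it is not, two of the $\theta_t$ equal $m^{1/4}$. In both cases,

$$\prod_t\theta_t\le10\sqrt m\,\mu^{\ell-1}.$$

This proves (b) unless $s=1$ and $\lambda<m^{1/4}$. In that case, $k$ equalities cannot cover all $2k+1$ positions, so there is a singleton. Hence $\prod_t\theta_t\le\lambda m^{k/2}=\Gamma$.

(c) Now there are $2k$ positions. A partition in the expansion has no singleton only if its $k$ equalities are disjoint. Starting from position 0, this forces the pairs $\{0,1\},\{2,3\},\dots$, and that term has sign $(-1)^k$. Let

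$$c^\circ(j)=\prod_{r=0}^{k-1}\big([j_{2r}=j_{2r+1}]-1/m\big),\qquad |c^\circ|^2=(m-1)^k.$$

Then $c^*-(-1)^kc^\circ$ is a fixed linear combination of arrays $c_{\mathcal P}$ that have a singleton. By Proposition 10 and $\eta\le\lambda$, these contribute $O(\lambda)$. Lemma 8 bounds $\|w(c^\circ)\|_2$. ∎

The array $c^\circ$ pairs the centered fluctuations of one machine at neighboring positions, just as (2) does. This is why the upper and lower constants agree.

## 6. Proofs

### 6.1 Error of the Newton–Raphson strategy

**Proof of Theorem 1.** The strategy is equivariant under invertible linear maps of the inputs, so we may take $\Sigma=I$. By Proposition 7,

$$E\big[\|\bar\beta^k-\beta_D\|^2\mid X\big]=\frac1{N\gamma_k^2}\,\mathrm{Tr}\big[q_k(T)(T-I)H^{-1}q_k(T)^T\big]. \tag{11}$$

This does not depend on $\beta$. Lemma 6, recursion (3) and Hölder's inequality give $\|q_k(T)\|_p\le Cv^{(k-1)/2}$. The right side of (11) therefore has $L^2$ norm at most $C(d/N)\eta^2v^{k-1}\le Cv^k$.

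Now fix $m$, and let $d\to\infty$ and $\eta\to0$. The matrices $S_j=(H_j-I)/\eta$ are independent and orthogonally invariant, and their norms have bounded moments. Their spectral distributions tend to the standard semicircle law (Bai and Yin, 1988). They are therefore asymptotically free (Collins and Śniady, 2006). That is, expected normalized traces of polynomials in them converge to those of free standard semicircular elements.

Let $\bar S$ be their average and $Y=\sum_j(S_j-\bar S)^2$. After an orthogonal change of variables, the limit of $Y$ is a sum of $m-1$ squares of free standard semicircular elements. Its law is the Marchenko–Pastur law (Nica and Speicher, 2006)

$$\pi(du)=\frac{\sqrt{(4(m-1)-(u-m)^2)_+}}{2\pi u}\,du.$$

Put $h=d/N=\eta^2/m$. By (2) and Lemma 6, $T=I+h(Y+o(1))$ and $H^{-1}=I+o(1)$ in every fixed norm $\|\cdot\|_p$. Also $\tau=1+h(m+o(1))$, $v=(m-1)h^2$ and $\gamma_k\to1$. Thus $q_k(T)=(-h)^{k-1}(P_{k-1}(Y)+o(1))$, where

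$$P_{-1}=0,\qquad P_0=1,\qquad P_{r+1}(u)=(u-m)P_r(u)-(m-1)P_{r-1}(u).$$

These are the monic orthogonal polynomials of the semicircle law with mean $m$ and variance $m-1$. Their squared norms are $(m-1)^r$. The measure $u\,\pi(du)$ is $m-1$ times this law. Hence the mean of (11) is

$$h^{2k}\Big(\int uP_{k-1}(u)^2\,\pi(du)+o(1)\Big)=h^{2k}\big((m-1)^k+o(1)\big)=(1+o(1))\,v^k.\qquad∎$$

For the unmodified iteration, $(I-T)^{k-1}$ replaces $\gamma_k^{-1}q_k(T)$. The integral becomes $\int u^{2k-1}\pi(du)$, which is at least $(m-1)^{2k-1}$ by Jensen's inequality. This proves the remark after Theorem 1.

### 6.2 Optimal rates over all protocols

We first prove a general bound under the prior of Section 5.3.

**Theorem 12.** *Let $B\ge md\log N$ and $\Delta=m^L(B/d^2)^{1/4}$. For every $(\ell,B)$-protocol, $\mathcal E=\|\hat\beta-\beta_D\|_2$ satisfies*

$$\big(\|E[w\mid D]\|_2+C\Delta\big)\,\mathcal E\ \ge\ \eta^L\big\{(1-1/m)^k-C(d^{-1}+\eta+\Delta)\big\}.$$

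**Proof.** By conditioning on the random numbers, we may assume that the protocol is deterministic. We may also assume $\mathcal E<\infty$.

Machines that know $A$ can compute the vector $f$ of (10) in $\ell$ rounds. The first round gives $\zeta$, and each later round multiplies by $F$. By Appendix B, a version of this protocol with $Cmd\log N$ bits outputs $\hat f$ with $\|\hat f-f\|_2\le N^{-2L}$.

Run it in parallel with the given protocol, and let $\Pi$ be the joint transcript. For fixed $A$, this is an $(\ell,CB)$-protocol on $Z_1,\dots,Z_m$. Lemma 9 and (9) give

$$\|E[w\mid A,\Pi]\|_2\le C\Delta.$$

Now decompose

$$\beta_D-f=(\beta_D-\hat\beta)+(\hat\beta-\hat f)+(\hat f-f).$$

The first term is a function of $D$. The second is a function of $(A,\Pi)$, and by (10) its $L^2$ norm is at most $\mathcal E+C\eta^L$. The Cauchy–Schwarz inequality yields

$$|E\langle w,\beta_D-f\rangle|\le\|E[w\mid D]\|_2\,\mathcal E+C\Delta(\mathcal E+C\eta^L)+Cm^{L/2}N^{-2L}.$$

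The last term is at most $C\eta^L/d$. Proposition 11(a) finishes the proof. ∎

**Proof of Theorem 2.** Note first that $\rho\ge(d/N)^L\ge N^{-L}$.

*Upper bound.* A gradient step $b\mapsto b-g(b)$ takes one round and multiplies the error by $I-H$. On $\Theta_\delta$, Lemma 6 gives $\|I-H\|_p\le\delta+C\sqrt{d/N}\le C\delta$. We combine this with the $L^2$ bound on (11).

Applying $s$ gradient steps to $\bar\beta^k$ gives error at most $Cv^k\delta^{2s}$. Applying $\ell-1$ gradient steps to $\bar\beta^1$ gives error at most $Cv\delta^{2\ell-2}$. The smaller of these is $C\rho$. Appendix B realizes either protocol within the budget (5).

*Lower bound.* Consider a protocol with worst-case error $\mathcal M$ on $\Theta_\delta$. Replace its output by zero whenever $\|\hat\beta\|>6R$. If $\|\Sigma-I\|\le\frac12$, this does not increase the $\Sigma$-distance to any point of norm at most $2R$.

Under the prior, with probability at least $1-Ce^{-d/C}$,

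$$\|A_0-I\|\le3\sqrt{d/\nu}=0.3\delta,\qquad\|\beta\|\le R,\qquad\|\beta_D-\beta\|\le1.$$

On this event, $(\beta,\Sigma)\in\Theta_\delta$ and $\|\beta_D\|\le2R$. Since $\|\beta_D\|_4\le CR$, its complement contributes at most $CR^2e^{-d/C}$ to $\mathcal E^2$. Condition (5) implies $d\ge C_1^2\log N$. For large $C_1$ we therefore have

$$\mathcal E^2\le\frac{\mathcal M}{1-\delta}+N^{-2L}. \tag{12}$$

Condition (5) also gives $\Delta\le C_1^{-1/4}\eta^s\le\Gamma$. For large $C_1$, the braces in Theorem 12 are at least $2^{-k-1}$. By Proposition 11(b) and $\eta/\lambda=\delta/10$,

$$C\mathcal E^2\ge\frac{\eta^{2L}}{\Gamma^2}=\frac{\eta^4}m\,\min\Big\{\frac{\eta^4}m,\frac{\delta^4}{10^4}\Big\}^{k-1}\Big(\frac{\delta^2}{100}\Big)^s\ge\frac\rho C.$$

Together with (12) and $\rho\ge N^{-L}$, this proves (6). ∎

### 6.3 Optimal constants

**Proof of Theorem 4.** The hypotheses imply $\eta\to0$. The upper bound follows from Theorem 1 and Appendix B.

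For the lower bound, replace $\delta$ by $\min\{\delta,\sqrt\eta\}$. This only shrinks the parameter class. Then $\delta\to0$, $\lambda\to0$, $\Delta\to0$ and $d/\log N\to\infty$. In particular, (12) holds for large $d$. Theorem 12 and Proposition 11(c) give

$$\mathcal E^2\ge(1-o(1))\,\frac{\eta^{4k}(1-1/m)^{2k}}{(m-1)^k}=(1-o(1))\,v^k.$$

The claim follows from (12), since $v^k\ge N^{-L}$. ∎

**Proof of Corollary 5.** Use the identity

$$\|\hat\beta-\beta\|_\Sigma^2=\|\beta_D-\beta\|_\Sigma^2+\|\hat\beta-\beta_D\|_\Sigma^2+2\langle\hat\beta-\beta_D,\Sigma(\beta_D-\beta)\rangle. \tag{13}$$

For the protocols in our upper bounds, the cross term has mean zero before rounding, by Proposition 7. Rounding changes the risk by at most $CN^{-2L}$. This proves the upper bounds.

For the lower bounds, take a protocol with worst-case excess risk $\mathcal M'$, and truncate its output as in Section 6.2. Integrate (13) under the prior over the event $\|\Sigma-I\|\le\delta$. The Gaussian prior on $\beta$ gives

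$$E[\beta_D-\beta\mid D,\Sigma]=\nu_\star(X^TX+\nu_\star I)^{-1}\beta_D.$$

On that event, this vector has $L^2$ norm at most $C\nu_\star R/N\le C/R=CN^{-L}$. Exceptional events are handled as in (12). We obtain

$$\mathcal M'\ge(1-\delta)\mathcal E^2-CN^{-L}\mathcal E-CN^{-2L}.$$

The preceding proofs show that $\mathcal E^2\ge N^{-L}/C$. The last two terms are therefore at most $CN^{-L/2}\mathcal E^2$, and the lower bounds on $\mathcal E$ apply. ∎

## Appendix A: Proofs of Lemmas in Section 5

**Proof of Lemma 6.** The first three bounds follow by integrating the Gaussian tail estimates at the start of Section 5. The fourth follows from (2).

For the last bound, put $E_j=H_j-I$ and

$$U_j=H_j^{-1}-\tau I+E_j=E_j^2H_j^{-1}-(\tau-1)I.$$

The inverse Wishart mean is $E[H_j^{-1}]=\tau I$. Thus the $U_j$ are independent, centered and orthogonally invariant, with $\|U_j\|_p\le C\eta^2$. Writing bars for averages, we have

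$$T-\tau I=(\tau-1)\bar E-\bar E^2+\bar UH.$$

By (1), it suffices to show $\|\sum_jU_j\|_p\le C\sqrt m\,\eta^2$. The scalar parts $(\mathrm{Tr}\,U_j/d)I$ satisfy this bound by the Marcinkiewicz–Zygmund inequality.

For the traceless parts, condition on the eigenvalues. By concentration on the sphere, the quadratic form of their sum at a fixed unit vector is centered and sub-Gaussian, with variance proxy $C\sum_j\|U_j\|^2/d$. A union bound over a $\frac14$-net of $9^d$ points bounds the conditional $L^p$ norm of the sum by $C(\sum_j\|U_j\|^2)^{1/2}$. Taking moments finishes the proof. ∎

**Proof of Lemma 8.** *Step 1: the data factors.* The edges in $J$ form disjoint segments. Let $V$ be their set of vertices and $q=|J|$. For an injective labeling $i$ of $V$, let

$$Y_i=\sum_jc(j)\prod_{t\in J}G^{j_t}_{i_{t-1}i_t}.$$

We claim that for all real numbers $\psi_i$,

$$E\Big(\sum_i\psi_iY_i\Big)^2\le C|c|^2n^q\sum_i\psi_i^2. \tag{14}$$

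Let $z_a\in\mathbb R^N$ be column $a$ of the stacked matrices $Z_j$. Then $Y_i$ is linear in $z_a$ for each label $a$ at the end of a segment. It is linear in $z_az_a^T$ for each interior label. Write $z_az_a^T=I+(z_az_a^T-I)$ and expand. Let $Y_i^U$ be the term that takes $I$ at the set $U$ of interior vertices.

Taking $I$ merges two neighboring edges and forces their machines to agree. So $Y_i^U$ does not depend on the labels of $U$. It is a multilinear form in independent centered vectors and matrices, each with covariance operator at most $2I$. Its coefficient array has one sample index per remaining edge, and squared norm at most $|c|^2n^{q-|U|}$. Hence

$$E(Y_i^U)^2\le C|c|^2n^{q-|U|}.$$

Terms with different label sets on $V\setminus U$ are uncorrelated, and each label set has at most $C$ orderings. Applying Cauchy–Schwarz to the sum over the labels of $U$ gives

$$E\Big(\sum_i\psi_iY_i^U\Big)^2\le C|c|^2n^q\,(d/n)^{|U|}\sum_i\psi_i^2. \tag{15}$$

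Summing over $U$ proves (14).

*Step 2: the prior factors.* Given $A$, coordinate $a$ of $W$ has the form $\sum_i\psi_i^aY_i$. Each $\psi_i^a$ is a polynomial with nonnegative coefficients in the centered Gaussian entries of $A$. Its second moment can only increase if we add monomials with nonnegative coefficients.

We may therefore replace $\phi$ by 1 and drop self-avoidance. In doing so, we use $K=\nu(A_0A_0^T-I)$ for $G^0$ on $[d]\times[d]$; its diagonal also has nonnegative coefficients. Let $\kappa=(G^0_{b\star})_{b\le d}$. For every fixed $u$,

$$\|K\|_u\le C\sqrt{d\nu}=C\sqrt{dn}\,\lambda,\qquad\|\kappa\|_u\le C\sqrt{d\nu_\star}\le C\sqrt{dn}\,\lambda_0 .$$

A maximal run of $r$ prior factors now contributes an entry of $K^r$, or an entry of $K^{r-1}\kappa$ if the run starts at $\star$. Summing its square over the labels of its ends gives at most $d\|K\|^{2r}$ or $\|K\|^{2r-2}\|\kappa\|^2$, respectively. Each vertex other than $\star$ that touches no prior factor gives a further factor $d$.

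In total, there is one factor $d$ for each vertex $i_t$ with $t\in J$. Thus

$$\sum_{a,i}E(\psi^a_i)^2\le Cd^{q}\prod_{t\notin J}(dn\lambda_t^2).$$

Together with (14), this proves the first assertion.

*Step 3: the sharp constant.* In $w(c)$, the terms with $U\ne\emptyset$ contribute $O(\eta)$ by (15). For $U=\emptyset$, split the coefficient array according to whether the $L$ sample indices are distinct. At most $L^2N^{L-1}$ tuples contain a repetition. By the argument of Step 1, they contribute $O(n^{-1/2})$ for fixed $m$ and $c$.

For distinct sample indices, each term is a product of distinct Gaussian entries. These entries form a path from column $\star$ in the bipartite graph of rows and columns. The monomial therefore determines both the labels and the sample indices, so these monomials are orthonormal. Their squared coefficients add up to at most $(dn)^{-L}d^Ln^L|c|^2=|c|^2$. ∎

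**Proof of Lemma 9.** By Lemma 8 we may assume $B\le d^2$. Color $[d]$ independently and uniformly with $L$ colors. Let the classes be $V_0,\dots,V_\ell$, and put $V_{-1}=\{\star\}$. Let

$$M_t=(dn)^{-1/2}G^{j_t}_{V_t,V_{t-1}},$$

padded with zeros, so that $M_0\in\mathbb R^d$. Then $w(c)$ is $L^L$ times the average of $M_\ell\cdots M_0$ over colorings. It suffices to treat one coloring.

We have $M_t=d^{-1/2}Y_t^TY_t'$, where $Y_t$ and $\sqrt n\,Y'_t$ are disjoint column blocks of $Z_{j_t}$. Let $\tilde M_t=M_t$ if $\|Y_t'\|\le3$ and $\|M_t\|\le9$, and $\tilde M_t=0$ otherwise. The second case has probability at most $4e^{-d/2}$.

Let $Q$ round each coordinate toward zero to a multiple of $1/d$. Define $u_0=Q(\tilde M_0)$ and $u_t=Q(\tilde M_tu_{t-1})$. Then

$$\|u_t\|\le9^{t+1},\qquad\|u_\ell-M_\ell\cdots M_0\|_2\le Cd^{-1/2}.$$

Enlarge the protocol by letting machine $j_t$ post $u_t$ in round $t+1$, for each $t<\ell$. Let $\Pi_t$ be the enlarged transcript after $t$ rounds. It takes at most $e^{CB}$ values. The inputs that produce a given value form a product set, so the $Z_j$ are independent given $\Pi_t$.

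Put $r=\lceil\sqrt B\rceil\le d$. Define $a_t=\sup\|Pu_t\|_2$, where the supremum is over orthogonal projections $P$ of rank at most $r$ that are functions of $\Pi_t$. For a fixed projection $P$ of rank at most $r$ and a fixed $u$,

$$E\big[\|PM_tu\|^2\mid Y_t'\big]\le\frac rd\,\|Y'_t\|^2\|u\|^2. \tag{16}$$

In particular, $a_0\le C\sqrt{r/d}$.

Let $t\ge1$. Let $P'$ project onto $r$ leading eigenvectors of $E[u_{t-1}u_{t-1}^T\mid\Pi_{t-1}]$, and put $u'=(I-P')u_{t-1}$. Then

$$E[u'u'^T\mid\Pi_{t-1}]\preceq(C/r)I,\qquad\|P\tilde M_tP'u_{t-1}\|_2\le9a_{t-1}.$$

Write $\Pi_t=(\omega,\omega')$. Here $\omega$ consists of $\Pi_{t-1}$ and the round-$t$ message of machine $j_t$, and $\omega'$ consists of the other round-$t$ messages. Since $j_{t-1}\ne j_t$, the pair $(\omega',u')$ is independent of $Z_{j_t}$ given $\Pi_{t-1}$. For each possible value $o$ of $\omega$, with first component $o_1$, define a deterministic seminorm by

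$$\Phi_o(M)^2=E\big[\|P(o,\omega')Mu'\|^2\mid\Pi_{t-1}=o_1\big]\le\frac Cr\,\|M\|_{\rm F}^2 .$$

Conditional independence gives

$$E\|P\tilde M_tu'\|^2=E\,\Phi_\omega(\tilde M_t)^2\le E\Big(\big[\|Y_t'\|\le3\big]\max_o\Phi_o(M_t)^2\Big).$$

Fix $Y_t'$ with $\|Y'_t\|\le3$. Each $\Phi_o(M_t)$ is a $C(rd)^{-1/2}$-Lipschitz function of the standard Gaussian matrix $Y_t$. By (16), its mean is at most $C\sqrt{r/d}$. Gaussian concentration and a union bound over $o$ yield

$$a_t\le9a_{t-1}+C\sqrt{r/d}+C\sqrt{B/(rd)}+d^{-1/2}.$$

Hence $a_\ell\le C(B/d^2)^{1/4}$.

Finally, let $P$ project onto the span of $E[u_\ell\mid\Pi_\ell]$. This choice gives $\|E[u_\ell\mid\Pi_\ell]\|_2\le a_\ell$. Since $\Pi$ is a function of $\Pi_\ell$, the lemma follows. ∎

## Appendix B: Realization with Finitely Many Bits

Consider the upper-bound protocols of Section 6 or the protocol for $f$. Every message and the output are affine functions of earlier messages. The coefficients have $L^p$ norms at most $N^C$, up to any required order $p$ depending on $\ell$. This holds uniformly on $\Theta_\delta$ by Lemma 6, and under the prior for the protocol computing $f$.

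For an integer $a$, let $Q_a$ clip a number to $[-N^a,N^a]$ and round it toward zero to a multiple of $N^{-a}$. Then

$$|Q_a(x)|\le|x|,\qquad|x-Q_a(x)|\le N^{-a}(1+x^2).$$

Apply $Q_a$ to every coordinate that is sent. By Hölder's inequality and induction over the rounds, all messages have $L^p$ norms at most $N^C$, with $C$ independent of $a$. A second induction shows that the output changes by at most $N^{C-a}$ in $L^2$.

Choosing $a\ge C+2L$ makes this change at most $N^{-2L}$. The rounded protocol has the same number of rounds and sends at most $Cmd\log N$ bits.
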